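# The Price of Composing Crude Approximations of Eulerian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyng, Meierhans and Probst Gutenberg derandomized directed Laplacian solvers using crude sparsifiers built by *partial symmetrization*, and asked for a notion of crude approximation that composes. We give such a notion for Eulerian graphs and show that natural axioms determine its approximation factor $\kappa$ up to a polynomial. We then prove two nearly tight lower bounds that separate it from the undirected theory.

First, transpose-free Krylov methods such as Richardson and GMRES, preconditioned by a $\kappa$-approximation, need $\Omega(e^{\pi^2\sqrt\kappa/4})$ iterations to halve the error in the worst case. This is tight up to a factor $O(\log\kappa)$, whereas for undirected graphs $O(\kappa)$ iterations suffice. One partial symmetrization of the preconditioner restores the convergence rate $(\kappa^2-1)/(\kappa^2+1)$, which is optimal for these methods.

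Second, for every $k$ there are arbitrarily large $n$-vertex Eulerian graphs whose approximations of treewidth $k$ all have $\kappa=\Omega(n/k)$, even if Steiner vertices are allowed. We match this up to a factor $O(\log n\log\log n)$ using a tree plus $k$ edges. Undirected graphs achieve $\kappa=\tilde O(\sqrt{n/k})$.

## 1 Introduction

For undirected graphs, the relation $\kappa^{-1}L_H\preceq L_G\preceq\kappa L_H$ is useful however large $\kappa$ is. It composes, it yields a solver with $O(\kappa)$ iterations, and it lets us trade accuracy for graphs that are almost trees. The notion of $\epsilon$-approximation for Eulerian graphs [CKP+17] guarantees a preconditioner only for $\epsilon<1$.

Kyng, Meierhans and Probst Gutenberg [KMP22] made cruder approximations usable through the *$\beta$-partial symmetrization* $G^{(\beta)}$, which adds $\beta$ undirected copies of $G$ to $G$. Their sparsifier is a sequence of graphs, each preconditioning the previous one, and their solver nests one Richardson loop per step. They ask for a directly composable notion. As an obstruction, they observe that Richardson diverges when a directed 5-cycle is preconditioned by its reverse.

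We answer this question and determine how much of the undirected theory the answer recovers.

### 1.1 Prior Work

**Eulerian Sparsification.** Sparsifiers underlie the fast directed solvers of [CKP+17, CKK+18]. Later work strengthened the notion of approximation [APPSV23], and Peng, Sachdeva, Zhang and Zhao obtained sparsifiers of linear size [PSZZ26]. These results concern $\epsilon<1$.

**Ultrasparsifiers.** Spielman and Teng [ST14] precondition undirected graphs by a tree plus $k$ edges. Relative condition number $\tilde O(n/k)$ is achievable [KMST10], which after rescaling means $\kappa=\tilde O(\sqrt{n/k})$. We know of no earlier Eulerian counterpart. Our construction borrows tree splitting from [ST14], tree scaling from [KoMP10] and routing through portals from [KPSW19].

**The Matrix Half-Plane.** The geometry we use is classical. Up to normalization, $\log\kappa$ is the Carathéodory–Kobayashi distance between matrices with positive definite Hermitian part (see [Sie43, Har79]). The quadratic form in Lemma 4.1 goes back to Cherkaev and Gibiansky [CG94]. We prove the facts we need. What we add is the connection to partial symmetrization, the uniqueness statement for graphs, and the bounds below.

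**Krylov Methods.** Conformal maps and Faber polynomials are standard tools for bounding convergence (see [DTT98]), and the case of a disk is Zarantonello's lemma [Saa03]. GMRES can be far slower than methods that use the transpose [NRT92]. Chen, Epperly, Mahoney, Meyer and Urschel [CEMMU26] prove lower bounds for general matrices with spectrum in a polar rectangle. Our task is to identify the region that graph approximation produces and to realize it with sparse graphs.

### 1.2 Our Contributions

Unless stated otherwise, graphs being compared are strongly connected and Eulerian, on the same $n\ge3$ vertices. We write $U_G=(L_G+L_G^T)/2$ and $\|x\|_G^2=x^TU_Gx$. The definition measures one test vector in each graph.

**Definition 1.1.** Let $\kappa(G,H)$ be the least $\kappa\ge1$ such that, for all $x,y$,
$$|x^T(L_G-L_H)y|\le\big(\sqrt\kappa-1/\sqrt\kappa\big)\,\|x\|_G\,\|y\|_H.\tag{1}$$

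**Theorem 1.2 (Composable Approximation).**

1. $\kappa(G,H)=\kappa(H,G)$ and $\kappa(G,H)\le\kappa(G,F)\,\kappa(F,H)$.
2. Inequality (1) is preserved by sums and by Schur complements.
3. It implies $\kappa^{-1}U_H\preceq U_G\preceq\kappa U_H$, and is equivalent to this for undirected graphs. An $\epsilon$-approximation with $\epsilon<1$ satisfies it with $\kappa=1/(1-\epsilon)$.
4. Suppose $\kappa(G,H)\le\kappa$ and $\beta=(\kappa+\kappa^{-1})/2-1$. Then each Richardson step for $L_G$ preconditioned by $H^{(\beta)}$ multiplies the $\|\cdot\|_H$-error by at most $(\kappa^2-1)/(\kappa^2+1)$.
5. Let $\chi\ge1$ be a function of pairs of graphs that satisfies item 1, does not increase when the same Eulerian graph is added to both arguments, and is bounded by a constant on $1/2$-approximations. Suppose also that $\|L_H^+L_Gx\|_H\le\chi(G,H)\|x\|_H$ always holds. Then $\Omega(\kappa^{1/3})\le\chi\le(2\kappa)^{O(1)}$. The function $\kappa$ itself meets these conditions.

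Item 4 symmetrizes the preconditioner before using it. Our first lower bound shows that omitting this step has an exponential cost. Define
$$\mathrm{err}_r(G,H)=\max_{0\ne b\perp\mathbf 1}\ \min_{x\in\mathcal K_r}\frac{\|x-L_G^+b\|_G}{\|L_G^+b\|_G},\qquad \mathcal K_r=\operatorname{span}\{(L_H^+L_G)^jL_H^+b:0\le j<r\}.$$
The space $\mathcal K_r$ contains the $r$-th iterate, started from zero, of preconditioned Richardson with any step sizes, of Chebyshev iteration, and of GMRES.

**Theorem 1.3 (Exponential Cost).** There is an absolute constant $C$ such that the following hold for all $r\ge1$.

1. Let $\beta\ge0$ and $\lambda=\kappa/(1+\beta)\ge2$. There are graphs $G,H$ with $O(r\sqrt{\kappa(1+\beta)})$ arcs and weight ratio $\kappa^{O(1)}$ such that $\kappa(G,H)\le\kappa$ and
$$\mathrm{err}_r(G,H^{(\beta)})\ge\exp\big(-Cr\,e^{-\pi^2\sqrt\lambda/4}\big).$$
2. Let $\kappa\ge2$ and $0<\epsilon\le1/2$. If $\kappa(G,H)\le\kappa$ and $r\ge Ce^{\pi^2\sqrt\kappa/4}\log(\kappa/\epsilon)$, then $\mathrm{err}_r(G,H)\le\epsilon$.

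For $\beta=0$ the two bounds match up to a factor $O(\log\kappa)$. Moreover, any choice $\beta=\beta(\kappa)$ that guarantees $\kappa^{O(1)}$ iterations must be $\Omega(\kappa/\log^2\kappa)$. So the amount of symmetrization in Theorem 1.2 is nearly the least possible.

The following consequence does not refer to our definition. It shows that preconditioning guarantees of the kind used in [KMP22] fail to compose after just two steps.

**Corollary 1.4.** For infinitely many $n$ there are graphs $G_0,G_1,G_2$ with $O(n)$ arcs such that
$$\|x-L_{G_i}^+L_{G_{i-1}}x\|_{G_i}\le\big(1-\Omega(\log^{-4}n)\big)\|x\|_{G_i}\qquad\text{for all }x\text{ and }i=1,2,$$
and the three symmetrizations agree up to factors $\log^{O(1)}n$, yet $\mathrm{err}_r(G_0,G_2)\ge1/2$ for some $r=\Omega(n/\log n)$.

After symmetrization, Krylov methods cannot improve on the worst-case rate of Richardson. In particular, the $O(\beta)$ iterations that [KMP22] spend to undo partial symmetrization are necessary for these methods.

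**Theorem 1.5 (No Acceleration).** Let $r\ge1$.

1. For every $\kappa>1$ there are $G,H$ with $\kappa(G,H)\le\kappa$ and $\mathrm{err}_r(G,H^{(\beta)})\ge\big(\frac{\kappa^2-1}{\kappa^2+1}\big)^r$ for all $\beta\ge0$.
2. For every $\beta>0$ there is a $G$ with $\mathrm{err}_r(G,G^{(\beta)})\ge\frac12\big(\frac{\beta}{\beta+2}\big)^r$.

Our second main lower bound limits how simple a crude approximation can be. Treewidth and edge counts refer to the underlying undirected graph, and $\mathrm{Sc}(H,V)$ is the Schur complement onto $V$.

**Theorem 1.6 (Ultrasparsifiers).**

1. For all integers $k,\ell\ge1$ there is a graph $G$ on a set $V$ of $n=\Theta(k\ell)$ vertices, with maximum degree three and weights in $\{1,2\}$, with the following property. Every strongly connected Eulerian graph $H$ of treewidth at most $k$ on a superset of $V$ has $\kappa(G,\mathrm{Sc}(H,V))=\Omega(n/k)$.
2. For every $G$ and $1\le k\le n$ there is an $H$ on the same vertices with at most $n-1+k$ edges and $\kappa(G,H)=O(\frac nk\log n\log\log n)$. It need not be a subgraph of $G$.

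With transposes and undirected solves available, a $\kappa$-approximation gives a solver with $O(\kappa\log(1/\epsilon))$ iterations (Remark 4.3). The recursion of [ST14] makes about $\kappa$ calls to an instance of size $O(k)$, and relies on $\kappa k\ll n$. For Eulerian graphs, no choice of $k$ guarantees this inequality.

**Scope and Open Questions.** These are bounds on preconditioning and approximation, not on the running time of arbitrary solvers. Theorem 1.6 concerns the measure $\kappa$, and its hard graph depends on $k$. We leave open whether one graph can be hard for all $k$ at once, and whether the logarithmic gaps can be closed.

## 2 Overview

**Balls Have Shifted Centers.** A hyperbolic disk in the right half-plane is also a Euclidean disk, with its center moved away from the imaginary axis. The same is true for matrices, where moving the center is exactly partial symmetrization. This gives item 4 of Theorem 1.2.

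**Spectra Wrap Around the Origin.** If the center is not moved, the eigenvalues of $L_H^+L_G$ range over the *square* of a disk. This region surrounds the origin except for a narrow channel, so polynomials have difficulty separating it from $0$. We realize any finite set of its points with biased cycles.

**Separators Force a Symmetry.** If $H$ has a small separator, then $L_H$ commutes, up to low rank, with negating one side. We build a graph that violates every balanced symmetry of this kind in many independent directions. It is an expander made of long directed paths that repeatedly merge and split.

## 3 Preliminaries

**Graphs.** For a directed graph with arc weights $w$, the Laplacian and the energy are given by
$$x^TL_Gy=\sum_{(u,v)}w_{uv}\,y_u(x_u-x_v),\qquad\|x\|_G^2=\tfrac12\sum_{(u,v)}w_{uv}(x_u-x_v)^2.\tag{2}$$
An undirected edge is a pair of opposite arcs of equal weight. For Eulerian $G$ we have $L_{G^{(\beta)}}=L_G+\beta U_G$. Following [CKP+17], $H$ is an *$\epsilon$-approximation* of $G$ if $|x^T(L_H-L_G)y|\le\epsilon\|x\|_G\|y\|_G$ for all $x,y$. Schur complements of Eulerian Laplacians are Eulerian Laplacians [CKK+18].

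**Matrices.** We write $A=U_A+K_A$ with $U_A$ symmetric and $K_A$ skew, and $\|x\|_U^2=x^TUx$. In Sections 4 and 5 we restrict Laplacians to $\mathbf 1^\perp$, where $U_A\succ0$. For such matrices, Definition 1.1 reads
$$\kappa(A,B)+\kappa(A,B)^{-1}=2+\delta(A,B)^2,\qquad\delta(A,B)=\|U_A^{-1/2}(A-B)U_B^{-1/2}\|_2.$$
Applying a common congruence or adding a common skew matrix does not change $\delta$. Together these operations let us normalize $B=I$.

**Cited Results.** We use the following three theorems.

**Fact 3.1** (see [Fri08]). There is a $\gamma>0$ such that for each $N\ge5$ some simple 4-regular graph on $N$ vertices has second Laplacian eigenvalue at least $\gamma$.

**Fact 3.2** ([AN12]). A connected undirected graph with $m$ edges and weights $\omega$ has a spanning tree $T$ with $\sum_{\{u,v\}}\omega_{uv}\sum_{g\in T[u,v]}\omega_g^{-1}=O(m\log n\log\log n)$. Here $T[u,v]$ is the tree path.

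**Fact 3.3** ([PSZZ26, Theorem 1.2]). Every Eulerian graph on $n$ vertices has an Eulerian $1/2$-approximation with $O(n)$ arcs.

## 4 A Composable Notion of Approximation

This section proves Theorem 1.2. Its main lemma expresses $\kappa$ as a ratio of positive definite quadratic forms, from which composability is immediate.

**Lemma 4.1.** Let $Q_A(x,p)=\|x\|_{U_A}^2+\|p-K_Ax\|_{U_A^{-1}}^2$. Then $\kappa(A,B)=\max_{(x,p)\neq0}Q_A(x,p)/Q_B(x,p)$.

### 4.1 Balls and Partial Symmetrization

Given $\kappa\ge1$, let $c=(\kappa+\kappa^{-1})/2$ and $s=(\kappa-\kappa^{-1})/2$, so that $c^2-s^2=1$.

**Lemma 4.2.** We have $\kappa(A,B)\le\kappa$ if and only if
$$\big\|U_B^{-1/2}\big(A-B-(c-1)U_B\big)U_B^{-1/2}\big\|_2\le s.\tag{3}$$
Moreover, $\delta(A,B)=\delta(A^T,B^T)=\delta(B,A)$.

*Proof.* Normalize $B=I$. The condition $\delta^2\le2c-2$ says $(A-I)(A-I)^T\preceq(2c-2)U_A$. This rearranges to $(A-cI)(A-cI)^T\preceq s^2I$, which is (3). Condition (3) is invariant under transposition, so $\delta(A,B)=\delta(A^T,B^T)$. Transposing inside the norm gives $\delta(A^T,B^T)=\delta(B,A)$. ∎

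*Proof of Lemma 4.1.* For invertible $P$ and skew $S$,
$$Q_{P^TAP}(x,P^Tp)=Q_A(Px,p),\qquad Q_{A+S}(x,p+Sx)=Q_A(x,p).$$
So we may assume $B=I$, and $Q_B$ is then the squared Euclidean norm.

Let $M$ be the matrix of $Q_A$, and let $J(x,p)=(p,x)$. Then $M=E^T\operatorname{diag}(U_A,U_A^{-1})E$, where $E(x,p)=(x,p-K_Ax)$. Each of the three factors preserves the form $x^Tp$. Hence $MJM=J$, that is, $M^{-1}=JMJ$. It follows that the spectrum of $M$ is closed under inversion and that $M+M^{-1}$ commutes with $J$.

On the two eigenspaces $\{(x,\pm x)\}$ of $J$, the Rayleigh quotient of $M+M^{-1}$ is $Q_A(x,\pm x)/\|x\|_2^2$. Expanding gives
$$Q_A(x,x)=2\|x\|_2^2+\|(A-I)x\|_{U_A^{-1}}^2,\qquad Q_A(x,-x)=2\|x\|_2^2+\|(A^T-I)x\|_{U_A^{-1}}^2.$$
By Lemma 4.2 both quotients have maximum $2+\delta(A,I)^2$. Therefore $\lambda_{\max}(M)=\kappa(A,I)$. ∎

**Remark 4.3 (The scale of $\kappa$).** Let $X_A=A^TU_A^{-1}A$ be the matrix of the normal equations used in [CKP+16]. Then $\kappa(A,B)$ is *exactly* the least $\kappa$ such that $X_{A+S}\preceq\kappa X_{B+S}$ for every skew $S$.

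Indeed, $x^TX_{A+S}x=Q_A(x,-Sx)$, which gives one direction. For the other, suppose $\kappa(A,B)>1$, normalize $B=I$, and let $v=(x,p)$ be a top eigenvector of $M$. Then $Jv$ has the reciprocal eigenvalue, so $v\perp Jv$ and $x^Tp=0$. If $x\ne0$, the matrix $S=(xp^T-px^T)/\|x\|_2^2$ has $-Sx=p$. If $x=0$, take a limit of nonzero vectors $x\perp p$.

In particular, $X_B^{-1}=(B^{-1}+B^{-T})/2$ preconditions $X_A$ with condition number at most $\kappa^2$. Chebyshev iteration thus reaches relative error $\epsilon$ in the $X_A$-norm in $O(\kappa\log(1/\epsilon))$ steps, each solving in $U_A$, $B$ and $B^T$.

### 4.2 Proof of Theorem 1.2

Let $A$ and $B$ be the restrictions of $L_G$ and $L_H$.

*Item 1* follows from Lemmas 4.1 and 4.2.

*Item 2.* Sums are handled by Cauchy–Schwarz in (1), even for disconnected summands. For inverses, we have
$$x^T(A^{-1}-B^{-1})y=(A^{-T}x)^T(B-A)(B^{-1}y),$$
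together with $\|A^{-T}x\|_{U_A}^2=x^TA^{-1}x$ and $\|B^{-1}y\|_{U_B}^2=y^TB^{-1}y$. So inversion preserves $\delta$. Restricting both bilinear forms to a subspace cannot increase $\delta$. A Schur complement is obtained by inverting, restricting to zero-sum vectors supported on the remaining vertices, and inverting again.

*Item 3.* Take symmetric parts in (3) and use $c\pm s=\kappa^{\pm1}$. For symmetric matrices this step is reversible. An $\epsilon$-approximation $H$ of $G$ has $\|y\|_H^2\ge(1-\epsilon)\|y\|_G^2$. So (1) holds with coefficient $\epsilon/\sqrt{1-\epsilon}$, which corresponds to $\kappa=1/(1-\epsilon)$.

*Item 4.* Apply a congruence to make $U_B=I$. The matrix $B'=B+(c-1)I$ has symmetric part $cI$, so $\|B'^{-1}\|_2\le1/c$. By (3), $\|I-B'^{-1}A\|_2\le s/c=(\kappa^2-1)/(\kappa^2+1)$.

*Item 5.* When $U_B=I$, (3) gives
$$\|A-B\|_2\le s+c-1=\kappa-1.\tag{4}$$
Hence $\|B^{-1}A\|_2\le\kappa$, and $\kappa$ meets all the conditions.

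To bound $\chi$ from above, let $W$ be the undirected graph with Laplacian $U_G+U_H$. Let $t_j=(3/2)^j/(2+2\kappa)$, and let $m=O(\log2\kappa)$ be the first index with $t_m\ge2\sqrt\kappa$. In the sequence
$$G,\ G+t_0W,\ \dots,\ G+t_mW,\ H+t_mW,\ \dots,\ H+t_0W,\ H,$$
neighbors are $1/2$-approximations of each other. This follows from item 3 at the two ends, from (1) in the middle, and from $t_{j+1}-t_j=t_j/2$ elsewhere. Hence $\chi\le(2\kappa)^{O(1)}$.

To bound $\chi$ from below, add the reverse of $H$ to both graphs. The second Laplacian becomes $2U_B$, so
$$\|U_B^{-1/2}(A+B^T)U_B^{-1/2}\|_2\le2\chi.$$
This yields $U_A\preceq2\chi U_B$ and $\|U_B^{-1/2}(A-B)U_B^{-1/2}\|_2\le2\chi+2$. By symmetry, $U_B\preceq2\chi U_A$. Therefore $\delta\le(2\chi+2)\sqrt{2\chi}$ and $\kappa=O(\chi^3)$. ∎

**Remark 4.4.** The proofs in Section 4 of [KMP22] show that each graph in their sparsification quadruple is a $(1-n^{-o(1)})$-approximation of the next. For polynomially bounded weights, their deterministic sparsifier therefore has $\kappa=n^{o(1)}$.

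## 5 The Cost of Preconditioning

This section proves Theorems 1.3 and 1.5 and Corollary 1.4. For $\kappa>1$, let $\Delta_\kappa$ be the closed disk with diameter $[\kappa^{-1/2},\kappa^{1/2}]$, and let $\Omega_\kappa=\{w^2:w\in\Delta_\kappa\}$. Squaring is injective on $\Delta_\kappa$, so $\Omega_\kappa$ is a closed Jordan domain. It contains $1$ but not $0$. The main lemma measures how tightly it encloses the origin.

**Lemma 5.1.** For $\kappa\ge2$ there is a function $\Phi_\kappa$ that is holomorphic on $\mathbb C\setminus\Omega_\kappa$, has a simple pole at infinity, extends continuously to $\partial\Omega_\kappa$ with modulus $1$, and satisfies $\log\Phi_\kappa(0)=\Theta(e^{-\pi^2\sqrt\kappa/4})$.

*Proof.* Let $h=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, so that $\Delta_\kappa=\{w:|1+w|\ge e^h|1-w|\}$. The map $w=(e^{i\tau}-1)/(e^{i\tau}+1)$ sends the strip $|\operatorname{Im}\tau|<h$, taken modulo $2\pi$, bijectively onto the Riemann sphere minus $\Delta_\kappa\cup(-\Delta_\kappa)$.

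Hence $z(\tau)=w^2=-\tan^2(\tau/2)$ maps the strip onto the sphere minus $\Omega_\kappa$. It identifies $\tau$ exactly with the points $\pm\tau+2\pi\mathbb Z$, and has double poles at the odd multiples of $\pi$. Define
$$\Psi(\tau)=\prod_{j\in2\mathbb Z+1}\tanh^2\frac{\pi(\tau-j\pi)}{4h}.$$
The product converges locally uniformly for $|\operatorname{Im}\tau|<2h$. It is even and $2\pi$-periodic, and its only zeros are double zeros at the odd multiples of $\pi$. It has modulus $1$ when $|\operatorname{Im}\tau|=h$, because $|\tanh(x\pm i\pi/4)|=1$ for real $x$. So $\Phi_\kappa(z(\tau))=1/\Psi(\tau)$ defines a function with the required analytic properties.

With $q=e^{-\pi^2/(2h)}$ we obtain
$$\log\Phi_\kappa(0)=4\sum_{j=1,3,5,\dots}\log\frac{1+q^j}{1-q^j}.$$
For $\kappa\ge2$ we have $q<1/10$ and $1/h=\sqrt\kappa/2+O(1)$. The sum is therefore $\Theta(q)=\Theta(e^{-\pi^2\sqrt\kappa/4})$. ∎

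We need one more description of $\Delta_\kappa$. It is the set where $|w|^2+1\le(\sqrt\kappa+1/\sqrt\kappa)\operatorname{Re}w$. In particular, it is invariant under inversion, and its points satisfy $|w|\le\sqrt\kappa\operatorname{Re}w$. Since $|w^2-1|^2=(|w|^2+1)^2-4(\operatorname{Re}w)^2$,
$$\Delta_\kappa=\{w:\ \operatorname{Re}w>0,\ |w^2-1|\le(\sqrt\kappa-1/\sqrt\kappa)\operatorname{Re}w\}.\tag{5}$$

### 5.1 Realizing Spectra with Cycles

Let $\mathcal P_r$ be the set of real polynomials of degree at most $r$ with $p(0)=1$. If $x^\star=L_G^+b$ and $Z=L_H^+L_G$, then the errors $x^\star-x$ for $x\in\mathcal K_r$ are exactly the vectors $p(Z)x^\star$ with $p\in\mathcal P_r$. We begin with a standard duality argument (compare [GG94]).

**Lemma 5.2.** Let $\Omega\subset\mathbb C$ be compact and infinite, with $\max_\Omega|p|\ge\eta$ for all $p\in\mathcal P_r$. Then there are $z_0,\dots,z_r\in\Omega$ and probability weights $\mu_i$ such that $\sum_i\mu_i|p(z_i)|^2\ge\eta^2$ for all $p\in\mathcal P_r$.

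*Proof.* Identify $\mathcal P_r$ with $\mathbb R^r$. The function $p\mapsto\max_\Omega|p|^2$ is convex and coercive, so it has a minimizer $p_*$. By optimality, $0$ lies in the convex hull of the gradients at $p_*$ of the functions $p\mapsto|p(z)|^2$, taken over the points $z$ that maximize $|p_*|$. By Carathéodory's theorem, $r+1$ points suffice. With the corresponding weights, $p_*$ minimizes the convex function $\sum_i\mu_i|p(z_i)|^2$, and its value there is at least $\eta^2$. ∎

Fix $M\ge1$, and let $\ell=\lceil4\pi M\rceil$ and $\theta=\tan(\pi/\ell)\le1/(2M)$. Call $a\in\mathbb C$ *admissible* if $\operatorname{Re}a>0$ and $|\operatorname{Im}a|\le M\operatorname{Re}a$. Let $C(a)$ be the $\ell$-cycle with forward weights $(\operatorname{Re}a+\theta\operatorname{Im}a)/2$ and backward weights $(\operatorname{Re}a-\theta\operatorname{Im}a)/2$. Both lie between $\frac14\operatorname{Re}a$ and $\frac34\operatorname{Re}a$.

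The *flower* of $(a_0,\dots,a_r)$ consists of the cycles $C(a_i)$ glued at one vertex. Its $\beta$-partial symmetrization is the flower of $(a_i+\beta\operatorname{Re}a_i)_i$.

**Lemma 5.3.** Let $G$ and $H$ be the flowers of admissible sequences $(a_i)$ and $(b_i)$. Then
$$\delta(L_G,L_H)=\max_i\frac{|a_i-b_i|}{\sqrt{\operatorname{Re}a_i\operatorname{Re}b_i}},\qquad \mathrm{err}_r(G,H)^2\ge\min_{p\in\mathcal P_r}\sum_i\mu_i|p(a_i/b_i)|^2$$
for all probability weights $\mu_i$.

*Proof.* Restriction identifies vectors modulo constants on the flower with the direct sum of the corresponding spaces on its cycles. Both Laplacian forms are direct sums under this identification, and hence so is $Z$.

On $C(a)$, the Fourier vector $f_j(v)=e^{2\pi\mathrm ijv/\ell}$, for $1\le j<\ell$, has eigenvalue
$$\big(1-\cos(2\pi j/\ell)\big)\big(\operatorname{Re}a+\mathrm i\,t_j\operatorname{Im}a\big),\qquad t_j=\theta\cot(\pi j/\ell).$$
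Since $|t_j|\le t_1=1$, the formula for $\delta$ follows.

On cycle $i$, the operator $Z$ multiplies $f_1$ by $a_i/b_i$. Let $x^\star$ be, modulo constants on that cycle, the multiple of $\operatorname{Re}f_1$ with $G$-energy $\mu_i$. The energy of $\operatorname{Re}(\zeta f_1)$ is proportional to $|\zeta|^2$. Hence $\|x^\star\|_G=1$ and $\|p(Z)x^\star\|_G^2=\sum_i\mu_i|p(a_i/b_i)|^2$. ∎

### 5.2 Lower Bounds

*Proof of Theorem 1.3, item 1.* For $p\in\mathcal P_r$, the function $p/\Phi_\lambda^r$ is holomorphic outside $\Omega_\lambda$, including at infinity, because $\Phi_\lambda=1/\Psi$ has no zeros. The maximum principle gives $\max_{\Omega_\lambda}|p|\ge\Phi_\lambda(0)^{-r}$. Take the points $z_i=w_i^2$, with $w_i\in\Delta_\lambda$, supplied by Lemma 5.2. Set
$$a_i=w_i,\qquad b_i=\frac{\operatorname{Re}(1/w_i)}{1+\beta}+\mathrm i\operatorname{Im}(1/w_i).$$
These numbers are admissible for $M=(1+\beta)\sqrt\lambda=\sqrt{\kappa(1+\beta)}$, and their real parts lie in $[1/\kappa,\sqrt\kappa]$. Their flowers $G$ and $H$ therefore have the claimed size and weight ratio.

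The graph $H^{(\beta)}$ is the flower of $(1/w_i)$. Lemma 5.3 gives $\delta(L_G,L_{H^{(\beta)}})=\max_i|w_i^2-1|/\operatorname{Re}w_i$, so $\kappa(G,H^{(\beta)})\le\lambda$ by (5). Since $\kappa(H^{(\beta)},H)=1+\beta$, we get $\kappa(G,H)\le\kappa$. Lemma 5.3 also gives $\mathrm{err}_r(G,H^{(\beta)})\ge\Phi_\lambda(0)^{-r}$, and Lemma 5.1 completes the proof. ∎

*Proof of Corollary 1.4.* Take $G,H$ as above with $\beta=0$, $\kappa=\ln^2r$ and $r$ large. Then $n=\Theta(r\log r)$ and $\mathrm{err}_r(G,H)\ge\exp(-Cr^{1-\pi^2/4})\ge1/2$.

With $c$ as in Section 4, let $G_0=G$, $G_1=H^{(c-1)}$ and $G_2=\frac{c+1}2H$. Scaling $H$ does not change $\mathcal K_r$. Theorem 1.2 gives the bound for $i=1$ and the comparison of symmetrizations. For $i=2$, let $B$ be the restriction of $L_H$, normalized by congruence to $U_B=I$. Then
$$I-\tfrac2{c+1}B^{-1}\big(B+(c-1)I\big)=-\tfrac{c-1}{c+1}(I-K_B)(I+K_B)^{-1},$$
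and $(I-K_B)(I+K_B)^{-1}$ is orthogonal. ∎

*Proof of Theorem 1.5.* On a circle with center $z_0>0$ and radius $\rho<z_0$, every $p\in\mathcal P_r$ has maximum modulus at least $(\rho/z_0)^r$. This follows from the maximum principle for $p(z)/(z-z_0)^r$ outside the circle.

For item 1, apply Lemma 5.2 to the circle $|z-c|=s$. Then use Lemma 5.3 with $a_i=z_i$, $b_i=1$ and $M$ large enough. On this circle $|z-1|^2=(2c-2)\operatorname{Re}z$, so $\kappa(G,H)=\kappa$. The graph $H$ is undirected, so $H^{(\beta)}=(1+\beta)H$ gives the same Krylov space for every $\beta$.

For item 2, use the circle with diameter $[1/(1+\beta),1]$, for which $\rho/z_0=\beta/(\beta+2)$. Remove an open arc of angle $1/r$ centered at $1$. By Bernstein's inequality for derivatives, this lowers the maximum of $|p|$ by at most a factor of two. Every remaining point equals $a/(a+\beta)$ for some $a$ with $\operatorname{Re}a=1$. Apply Lemmas 5.2 and 5.3 with these $a_i$ and with $b_i=a_i+\beta$. Then $H=G^{(\beta)}$. ∎

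### 5.3 A Matching Upper Bound

We locate the spectrum through quotients of quadratic forms, as in [Wil67], and then use Faber polynomials.

*Proof of Theorem 1.3, item 2.* Let $A,B$ be the restrictions of $L_G,L_H$, normalized by congruence to $U_B=I$, and let $Z=B^{-1}A$. For a complex unit vector $x$, write $a=x^*Ax=|a|e^{i\varphi}$ and $b=x^*Bx=|b|e^{i\psi}$, where $|\varphi|,|\psi|<\pi/2$. Then
$$|a-b|^2\le\delta(A,B)^2\,|a||b|\cos\varphi\cos\psi\le\delta(A,B)^2\,|a||b|\cos^2\tfrac{\varphi-\psi}2.$$
Dividing by $|b|^2$ shows that $w=\sqrt{a/b}$ satisfies (5). Thus $a/b\in\Omega_\kappa$.

Since $|b|\ge1$, we have $|x^*(zB-A)x|\ge\operatorname{dist}(z,\Omega_\kappa)$. So the spectrum of $Z$ lies in $\Omega_\kappa$, and outside this set $\|(zB-A)^{-1}\|_2\le1/\operatorname{dist}(z,\Omega_\kappa)$.

Let $\Gamma=\partial\Omega_{\kappa+1}$. It has length $O(\kappa)$ and distance at least $1/(\kappa+1)$ from $0$. For $w\in\Delta_\kappa$ and $w'\in\partial\Delta_{\kappa+1}$,
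$$|w'-w|\,|w'+w|\ge\big(\kappa^{-1/2}-(\kappa+1)^{-1/2}\big)\kappa^{-1/2},$$
so $\Gamma$ has distance $\Omega(\kappa^{-2})$ from $\Omega_\kappa$. By (4) and the identity
$$(zI-Z)^{-1}=\frac{I+(zB-A)^{-1}(A-B)}{z-1},$$
the resolvent has norm $\kappa^{O(1)}$ on $\Gamma$.

Let $\Phi=\Phi_{\kappa+1}$, and let $F_r$ be the polynomial part of the Laurent expansion of $\Phi^r$ at infinity. The difference $\Phi^r-F_r$ is holomorphic outside $\Gamma$ and vanishes at infinity. Cauchy's formula therefore gives
$$F_r(Z)=\frac1{2\pi i}\oint_\Gamma\Phi(z)^r(zI-Z)^{-1}dz,\qquad F_r(0)=\Phi(0)^r+\frac1{2\pi i}\oint_\Gamma\frac{\Phi(z)^r}z\,dz.$$
As $|\Phi|=1$ on $\Gamma$, both integrals are bounded by $\kappa^{O(1)}$, independently of $r$. By Lemma 5.1, the polynomial $p=F_r/F_r(0)$ satisfies $\|p(Z)\|_2\le\epsilon/\kappa$ for the stated $r$. Taking real parts of its coefficients preserves this bound. Passing from $\|\cdot\|_H$ to $\|\cdot\|_G$ costs a factor of at most $\kappa$. ∎

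## 6 Eulerian Ultrasparsifiers

This section proves Theorem 1.6. We first describe the hard graph.

Take the $N$-vertex expander of Fact 3.1 and orient it along an Euler tour. Split each vertex $a$ into two *junctions* $a^-$ and $a^+$, joined by a *trunk* $a^-\to a^+$ of weight $2$. Replace each arc $(a,b)$ by a *link* $a^+\to b^-$ of weight $1$. Finally, subdivide each of the $3N$ trunks and links into a directed path of $\ell$ arcs of the same weight. The result $G$ is Eulerian and has $n=N(3\ell-1)$ vertices.

Call $\sigma\in\{\pm1\}^V$ *balanced* if $|\mathbf 1^T\sigma|\le n/2$. Write $D_\sigma=\operatorname{diag}(\sigma)$ and $[D_\sigma,L]=D_\sigma L-LD_\sigma$. The main lemma says that this commutator is large in $\Omega(N)$ directions.

**Lemma 6.1.** There is an absolute constant $\alpha>0$ with the following property. For every balanced $\sigma$ there are an integer $d\ge\alpha N$ and linear maps $\xi\mapsto x$ and $\xi\mapsto y$ from $\mathbb R^d$ to $\mathbb R^V$ such that
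$$x^T[D_\sigma,L_G]y\ge\alpha\ell\|\xi\|_2^2,\qquad\|x\|_G\|y\|_G\le5\|\xi\|_2^2.$$

### 6.1 Test Vectors at Junctions

For a trunk or link $P$, let $\mu_P$ be the mean of $\sigma$ over the heads of its arcs. A junction $z$ meets two links $P_1,P_2$ and a trunk $P_3$, with means $\mu_1,\mu_2,\mu_3$. Let $t=(\mu_1+\mu_2-2\mu_3)/4$, and define the *defect*
$$\phi_z=(1-\mu_1^2)+(1-\mu_2^2)+2(1-\mu_3^2)+4t^2\in[0,8].$$

**Lemma 6.2.** If $\sigma$ is balanced, then $\sum_z\phi_z=\Omega(N)$.

*Proof.* At a junction, let $u=|\mu_1-\mu_2|/2$. Since $|\mu_1|,|\mu_2|\le1$,
$$u\le1-|\mu_1+\mu_2|/2\le1-|\mu_3|+2|t|.$$
It follows that
$$(\mu_1-\mu_3)^2+(\mu_2-\mu_3)^2=8t^2+2u^2\le24t^2+4(1-\mu_3^2)\le6\phi_z.$$
Write $\mu_a$ for trunk means and $\mu_{ab}$ for link means. Summing over junctions gives
$$\mathcal E:=\sum_{(a,b)}\big[(\mu_{ab}-\mu_a)^2+(\mu_{ab}-\mu_b)^2\big]\le6\sum_z\phi_z.$$
If $m$ is the average trunk mean, expansion gives $\sum_a(\mu_a-m)^2\le2\mathcal E/\gamma$. Hence $\sum_{(a,b)}(\mu_{ab}-m)^2\le2\mathcal E+8\mathcal E/\gamma$. For the average $\bar\mu$ of all $3N$ means, we thus have $\sum_P(\mu_P-\bar\mu)^2=O(\mathcal E)$. Consequently,
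$$3N(1-\bar\mu^2)=\sum_P(1-\mu_P^2)+\sum_P(\mu_P-\bar\mu)^2=O\Big(\sum_z\phi_z\Big).$$
Each vertex is the head of one arc, except for the $N$ junctions $a^-$, which are heads of two. So $|\bar\mu|\le(n/2+N)/(3N\ell)\le2/3$, and the lemma follows. ∎

*Proof of Lemma 6.1.* Fix a junction $z$, and put $t_1=t_2=t$ and $t_3=-t$. Define $y^z$ to be zero at the far ends of $P_1,P_2,P_3$ and outside these paths, with increments
$$y^z_v-y^z_u=\sigma_v-\mu_i+t_i\qquad\text{on each arc }(u,v)\text{ of }P_i.$$
The increments along $P_i$ sum to $\ell t_i$. All three paths therefore prescribe the same value at $z$, namely $\ell t$ if $z=a^-$ and $-\ell t$ if $z=a^+$. Using (2) and the Eulerian property, we compute
$$2\|y^z\|_G^2=\ell\phi_z,\qquad\sigma^TL_Gy^z=\sum_{(u,v)}w_{uv}\,\sigma_v(y^z_v-y^z_u)=\ell\phi_z.$$

Let $x^z_v$ be $2-\operatorname{dist}(v,z)/\ell$ clipped to $[0,1]$, where distance counts edges and ignores directions. This vector equals $1$ on the three paths. It varies on at most $6\ell$ arcs, by at most $1/\ell$ on each, so $\|x^z\|_G^2\le6/\ell$.

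By (2), all vectors $x,y$ satisfy
$$x^T[D_\sigma,L_G]y=\sum_{(u,v)}w_{uv}\,y_ux_v(\sigma_u-\sigma_v).$$
For $y=y^z$ only arcs of the three paths contribute. The value is $\sigma^TL_Gy^z=\ell\phi_z$ for $x=x^z$. It is $0$ for $x=x^{z'}$ whenever $\operatorname{dist}(z,z')\ge4\ell$.

By Lemma 6.2 and $\phi_z\le8$, a constant fraction of the junctions have defect $\Omega(1)$. At most $22$ junctions lie at distance less than $4\ell$ from a given one. For a small constant $\alpha$, we can thus greedily select $d\ge\alpha N$ junctions with defect at least $\alpha$ and pairwise distance at least $4\ell$.

Set $x=\sum_z\xi_zx^z$ and $y=\sum_z\xi_zy^z$, summing over the selected junctions. Then $x^T[D_\sigma,L_G]y=\ell\sum_z\xi_z^2\phi_z\ge\alpha\ell\|\xi\|_2^2$. Vectors belonging to different junctions vary on disjoint sets of arcs, so $\|x\|_G^2\le6\|\xi\|_2^2/\ell$ and $\|y\|_G^2\le4\ell\|\xi\|_2^2$. ∎

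### 6.2 The Lower Bound

*Proof of Theorem 1.6, item 1.* Choose $N=\Theta(k)$ with $N\ge5$ and $\alpha N>4k+4$.

Since $H$ has treewidth at most $k$, it has a set $Y$ of at most $k+1$ vertices such that each component of $H-Y$ contains at most $n/2$ vertices of $V$. Collect components and single vertices of $Y$, one at a time, until the collection contains at least $n/4$ vertices of $V$. It then contains at most $3n/4$. Let $\sigma'$ be $1$ on the collection and $-1$ elsewhere. Its restriction $\sigma$ to $V$ is balanced.

Every arc between opposite signs touches $Y$. So $M=L_H$ and $M'=D_{\sigma'}L_HD_{\sigma'}$ differ only in the rows and columns of $Y$, and $\operatorname{rank}(M-M')\le2k+2$. List the set $F$ of Steiner vertices first. Then
$$\mathrm{Sc}(M,V)-\mathrm{Sc}(M',V)=\begin{pmatrix}-M_{VF}M_{FF}^{-1}&I\end{pmatrix}(M-M')\begin{pmatrix}-(M'_{FF})^{-1}M'_{FV}\\ I\end{pmatrix}.$$
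Let $\bar H=\mathrm{Sc}(H,V)$. As $\mathrm{Sc}(M',V)=D_\sigma L_{\bar H}D_\sigma$, the commutator $[D_\sigma,L_{\bar H}]$ has rank at most $2k+2$.

Apply Lemma 6.1. Since $d>4k+4$, some unit vector $\xi$ gives
$$[D_\sigma,L_{\bar H}]y=0\qquad\text{and}\qquad x^T[D_\sigma,L_{\bar H}]=0.$$
These equations imply $\|D_\sigma y\|_{\bar H}=\|y\|_{\bar H}$ and $\|D_\sigma x\|_{\bar H}=\|x\|_{\bar H}$. Let $\kappa=\kappa(G,\bar H)$. Using (1) in both orders, and then $U_{\bar H}\preceq\kappa U_G$, we obtain
$$\begin{aligned}\alpha\ell\le x^T[D_\sigma,L_G]y&=(D_\sigma x)^T(L_G-L_{\bar H})y-x^T(L_G-L_{\bar H})D_\sigma y\\&\le(\sqrt\kappa-1/\sqrt\kappa)\big(\|x\|_{\bar H}\|y\|_G+\|x\|_G\|y\|_{\bar H}\big)\\&\le2(\kappa-1)\|x\|_G\|y\|_G\le10\kappa.\end{aligned}$$
Since $\ell=\Theta(n/k)$, this proves the claim. ∎

### 6.3 A Nearly Matching Construction

*Proof of Theorem 1.6, item 2.* We modify $G$ in several steps and compose the losses using Theorem 1.2. By Fact 3.3 we may assume that $G$ has $O(n)$ arcs, at the cost of a factor $2$.

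**Choosing portals.** Let $T$ be the tree of Fact 3.2 for the undirected graph with Laplacian $U_G$. It keeps its weights $\omega$, so $L_T\preceq U_G$. For an arc $e=(u,v)$, let $\operatorname{str}(e)=w_e\sum_{g\in T[u,v]}\omega_g^{-1}$. The total stretch is $\Lambda=O(n\log n\log\log n)$. The *load* of a vertex is the total stretch of its incident arcs.

Let $k'=\lfloor k/C'\rfloor$ for a large constant $C'$, and let $t=2\Lambda/(k'+1)$. Root $T$. Repeatedly mark a lowest vertex whose remaining subtree has load greater than $t$, and delete that subtree. This marks at most $k'$ vertices. Closing the marked set under lowest common ancestors gives a set $R$ of at most $2k'$ *portals*. Every component of $T-R$ has load at most $t$.

**Symmetrizing along the tree.** Let $G_1=G+tT$. The skew parts of $G$ and $G_1$ agree, so $\kappa(G,G_1)=\kappa(U_G,U_{G_1})\le1+t$.

**Rerouting.** Replace each arc $e=(u,v)$ of $G$ by a directed walk $W_e$ of weight $w_e$ along $T[u,v]$. If this path meets two or more portals, replace the part between the first and the last by a single *shortcut* arc. Let $G'$ be the sum of these walks, which is Eulerian, and let $G_2=G'+tT$.

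Let $\tau_e(x)$ be the total variation of $x$ on the tree edges of $W_e$. Each such edge touches a component of $T-R$ that contains an endpoint of $e$. No tree edge touches two components. So the arcs whose walks use a given tree edge have total stretch at most $t$, and Cauchy–Schwarz gives
$$\sum_ew_e\tau_e(x)^2\le t\|x\|_T^2.\tag{6}$$

Put $\nu_e(x)=\tau_e(x)+|x_u-x_v|$. By (6), $\sum_ew_e\nu_e(x)^2\le4\|x\|_{G_1}^2$. Rerouting $e$ changes $x^TLy$ by
$$w_e\sum_{(p,q)\in W_e}(y_p-y_u)(x_p-x_q).$$
Here $|y_p-y_u|\le\nu_e(y)$, and the total variation of $x$ along $W_e$ is at most $2\nu_e(x)$. Summing over $e$ gives
$$|x^T(L_{G_2}-L_{G_1})y|\le8\|x\|_{G_1}\|y\|_{G_1}.$$
Also, $|y_u-y_v|$ is at most $\tau_e(y)$ plus the change of $y$ across the shortcut, if there is one. So (6) gives $\|y\|_G^2\le t\|y\|_T^2+2\|y\|_{G'}^2$, and hence $\|y\|_{G_1}^2\le2\|y\|_{G_2}^2$. Therefore $\delta^2\le128$ and $\kappa(G_1,G_2)\le130$.

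**Sparsifying the shortcuts.** The graph $S$ of shortcuts need not be Eulerian, so we balance it first. The subtree spanned by $R$ splits into fewer than $2k'$ segments between consecutive portals, or none if $R$ is empty. All other tree edges are bridges of $G_2$ and carry no net flow. Hence the net flow of $G'$ is constant along each segment $P$. Orient $P$ so that this value $f_P$ is nonnegative.

Let $F$ have one arc of weight $f_P$ from the start to the end of each segment. Then $S+F$ is an Eulerian graph on $R$.

The interior of $P$ lies in one component of $T-R$, and $f_P=0$ if the interior is empty. Thus $f_P\sum_{g\in P}\omega_g^{-1}$ is at most the total stretch of the arcs whose walks use an edge of $P$, which is at most $t$. By Cauchy–Schwarz, the undirected graph $F+\operatorname{rev}(F)$ has Laplacian at most $tL_T\preceq U_{G_2}$. So $G_3=G_2+F+\operatorname{rev}(F)$ has $\kappa(G_2,G_3)\le2$.

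Finally, replace the subgraph $S+F$ of $G_3$ by its sparsifier from Fact 3.3. This costs another factor $2$. The result $H$ is supported on $T$ and $O(k')$ further edges, which is at most $k$ when $C'$ is large. Composing all the steps gives
$$\kappa(G,H)=O(1+t)=O\Big(\frac nk\log n\log\log n\Big).\qquad∎$$
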